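\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\Carb}{{\mathcal C}_{\rm arb}}
\newcommand{\RR}{{\mathcal R}}
\DeclareMathOperator{\Exp}{{\mathbb E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{On the Capacity of Two-User Gaussian Broadcast Channels with Feedback and Arbitrary Known Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gaussian broadcast channel with two single-antenna receivers, independent noises and any number of transmit antennas. Each receiver suffers its own additive interference. The transmitter knows both interferences non-causally and has perfect feedback from both receivers. We find the capacity region, with private and common messages, when the interferences are arbitrary sequences. The same region is the limit for independent Gaussian interferences as their variances grow, with an explicit gap at finite variances. For private messages it is Ozarow's feedback capacity region for the dual multiple access channel under a sum power constraint.

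This region was known to be the best that linear feedback can attain without interference. Our converse shows that under strong interference no code, linear or not, does better. It follows that Costa's no-loss property, which survives feedback on the two-user multiple access channel, fails on the broadcast channel: with one transmit antenna and equal gains, sufficiently strong known interference reduces the feedback capacity at every power.
\end{abstract}

\section{Introduction}
Feedback enlarges the capacity regions of both the Gaussian multiple access channel (MAC) and the Gaussian broadcast channel (BC). For the two-user MAC, Ozarow \cite{Ozarow} extended the Schalkwijk-Kailath (SK) scheme \cite{SK} and matched the cut-set bound; Jafar and Goldsmith \cite{JG} did the same with several receive antennas. For the BC, SK-type schemes were developed in \cite{OL,Elia,WVA05,AMF}. Belhadj Amor, Steinberg and Wigger \cite{ASW} then proved that the rates achievable by \emph{linear} feedback on the two-user BC with single-antenna receivers form exactly the feedback capacity region of the dual MAC. Their converse does not apply to nonlinear codes. Matching converses for all codes have been obtained in special situations, such as physically degraded noises \cite{ElGamal} and the high-power limit of the sum capacity \cite{GLSW}.

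A second line of work concerns interference known in advance to the transmitter \cite{GP80}. Costa \cite{Costa} showed that it costs nothing on a Gaussian link, and this remains true for arbitrary interference sequences \cite{ESZ}. Without feedback, it also costs nothing on the MAC and on the BC with private messages \cite{GP84,KSS}. A common message behaves differently. In the ``carbon copying'' problem of Khisti, Erez, Lapidoth and Wornell \cite{KELW}, two receivers with signal-to-noise ratio $P$ and strong independent interferences have multicast capacity $\frac14\log(1+P)$. With feedback and independent noises, their upper bound becomes $\frac14\log(1+2P)$, and the capacity was left undetermined.

Merhav and Weissman \cite{MW} joined the two lines by precancelling the interference inside the SK scheme. Wu, Vishwanath and Arapostathis \cite{WVA} carried this over to the MAC, and proved that interference known to both transmitters leaves Ozarow's region intact; see \cite{Xia} for a recent extension. They remarked that the same precancellation applies to the BC \cite[Sec.~IV-A]{WVA}. Their converse reveals the interference to the receiver and quotes the capacity of the clean channel. We will see that no argument of this kind can be tight for the BC.

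\subsection{Our contributions}
We determine the feedback capacity region of the BC with two single-antenna receivers and independent noises, under arbitrary or unboundedly strong known interference. The result holds for all powers and channel gains, and includes a common message. The main work is the converse, which uses the interference instead of removing it. In this setting we find that:
\begin{itemize}
\item Linear feedback with precancellation is optimal among all codes. For private messages, the BC and the dual MAC have the same feedback capacity region.
\item A common message costs as much as two private copies of it. This gives the capacity of carbon copying with feedback in the strong-interference limit.
\item Known interference is not free. For the single-antenna channel with equal gains it reduces the private-message feedback capacity at every power.
\end{itemize}
For Gaussian interferences of finite variance we obtain the region only up to an explicit gap, which vanishes as the variances grow.

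\subsection{Organization}
Section~\ref{sec:def} describes the model and Section~\ref{sec:results} states the results. The coding scheme is given in Section~\ref{sec:scheme}. Section~\ref{sec:proof} contains the converse and the remaining proofs, and Section~\ref{sec:conclude} concludes.

\section{Notations and Preliminaries}\label{sec:def}
\subsection{Notation}
Logarithms are natural, $|\cdot|$ is the Euclidean norm, $h(\cdot)$ is differential entropy, and $x^+=\max(x,0)$. The order $\succeq$ is the positive semidefinite order. The index $k\in\{1,2\}$ denotes a receiver and $i\in\{0,\ldots,n-1\}$ a time. We write $Y^n=(Y(0),\ldots,Y(n-1))$; the symbols $Y^{<i}$, $S^{>i}$ and $S^{\ge i}$ denote the corresponding subsequences. The index $\nu$ takes the three values $1$, $2$ and $12$, where $12$ refers to the pair. For example, $Y_{12}=Y=(Y_1,Y_2)^T$.

\subsection{Models and definitions}
The channel is
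\begin{equation}\label{eq:channel}
Y(i)=HX(i)+S(i)+Z(i)\,.
\end{equation}
Here $X(i)\in\mathbb R^t$, the matrix $H$ has nonzero rows $h_1^T,h_2^T$, and $S(i)\in\mathbb R^2$ is the interference. The noises $Z(i)$ are i.i.d.\ $\mathcal N(0,I_2)$, independent of the messages and the interference. Receiver $k$ observes $Y_k$. We put $G=HH^T$ and fix a power $P>0$.

\begin{defn}
An $(R_0,R_1,R_2,n)$ code has independent uniform messages $W=(W_0,W_1,W_2)$, where $W_j$ takes $\lceil e^{nR_j}\rceil$ values. It consists of
\begin{enumerate}
\item encoding functions $X(i)=f_i(W,S^n,Y^{<i})$;
\item for each $k$, a function of $Y_k^n$ that estimates $(W_0,W_k)$.
\end{enumerate}
Its power is $\frac1n\sum_i\Exp|X(i)|^2$, and $P_e$ is the probability that either receiver errs.
\end{defn}

\begin{defn}
The region $\Carb$ is the closure of the set of rate triples for which some sequence of codes has power at most $P$ for every $s^n\in\mathbb R^{2n}$, and $P_e\to0$ uniformly in $s^n$.

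For $Q_1,Q_2>0$, the region $\mathcal C(Q_1,Q_2)$ is defined in the same way, except that the $S(i)$ are i.i.d.\ $\mathcal N(0,\diag(Q_1,Q_2))$ and both the power and $P_e$ are averaged over $S^n$.
\end{defn}
Clearly $\Carb\subseteq\mathcal C(Q_1,Q_2)$.

The dual MAC has channel matrix $H^T$ and input covariance
\begin{equation*}
K=\begin{bmatrix}P_1&\rho\sqrt{P_1P_2}\\ \rho\sqrt{P_1P_2}&P_2\end{bmatrix}.
\end{equation*}
Its three cut values are
\begin{align*}
C_k&=\tfrac12\log\bigl(1+G_{kk}P_k(1-\rho^2)\bigr),\qquad k=1,2,\\
C_{12}&=\tfrac12\log\det(I+H^TKH)\\
&=\tfrac12\log\bigl(1+\tr(KG)+\det K\det G\bigr).
\end{align*}
For $K\succ0$ let $K'=(K^{-1}+G)^{-1}$. Then
\begin{equation}\label{eq:cuts}
e^{2C_k}=1+\frac{G_{kk}}{(K^{-1})_{kk}}\,,\qquad e^{2C_{12}}=\frac{\det K}{\det K'}\,.
\end{equation}
We will use twice the identity
\begin{equation}\label{eq:square}
\min_x\bigl\{|x|^2+(u+Hx)^TK(u+Hx)\bigr\}=u^TK'u\,.
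\end{equation}
To check it, take $x=-H^TK'u$. Then $u+Hx=K^{-1}K'u$, the gradient vanishes, and the value is $u^TK'(G+K^{-1})K'u$.

\section{Main results}\label{sec:results}
Let $\RR$ be the set of nonnegative pairs $(r_1,r_2)$ such that
\begin{equation}\label{eq:region}
r_1\le C_1,\qquad r_2\le C_2,\qquad r_1+r_2\le C_{12}
\end{equation}
for some $P_1,P_2\ge0$ with $P_1+P_2\le P$ and some $|\rho|\le1$. This compact set is the sum-power feedback capacity region of the dual MAC \cite{Ozarow,JG}. It is also the linear-feedback capacity region of \eqref{eq:channel} with $S=0$ \cite{ASW}. Our proofs use neither fact.

\begin{thm}\label{thm:inner}
Every nonnegative triple with $(R_0+R_1,R_0+R_2)\in\RR$ belongs to $\Carb$.
\end{thm}

This inner bound is what \cite{WVA} and \cite{ASW} together lead one to expect. Section~\ref{sec:scheme} proves it with explicit deterministic codes. The outer bound is the central result.

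\begin{thm}\label{thm:outer}
If $(R_0,R_1,R_2)\in\mathcal C(Q_1,Q_2)$, then
\begin{equation*}
\bigl((R_0+R_1-\varepsilon_1)^+,\,(R_0+R_2-\varepsilon_2)^+\bigr)\in\RR\,,
\end{equation*}
where
\begin{equation*}
\varepsilon_k=\frac12\log\frac{(\sqrt{Q_k}+\sqrt{G_{kk}P})^2+1}{Q_k}\,.
\end{equation*}
\end{thm}

When the interference is strong, the transmitter can barely raise the entropy of an output. It can communicate only by making the output, given the messages, less random than the interference was. The proof, in Section~\ref{sec:outer}, bounds this reduction in three steps:
\begin{enumerate}
\renewcommand{\theenumi}{\roman{enumi}}
\item the reductions at receiver 1, at receiver 2, and at both together are written in single-letter form;
\item all three are replaced at once by ratios of error covariances, although they are conditioned on different variables;
\item from these covariances we construct an input covariance $K$ for the dual MAC.
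\end{enumerate}
Since $\varepsilon_k\to0$ as $Q_k\to\infty$, the two bounds meet.

\begin{thm}\label{thm:cap}
For the channel \eqref{eq:channel} with feedback,
\begin{multline*}
\Carb=\bigcap_{Q_1,Q_2>0}\mathcal C(Q_1,Q_2)\\
=\bigl\{(R_0,R_1,R_2)\ge0:(R_0+R_1,R_0+R_2)\in\RR\bigr\}.
\end{multline*}
\end{thm}

In the symmetric scalar case the answer has a closed form, which can be compared with the clean channel.

\begin{thm}\label{thm:sym}
Let $t=1$, $h_1=h_2=1$, $R>0$ and $\gamma=e^{2R}$.
\begin{enumerate}
\item Each of $(0,R,R)$ and $(R,0,0)$ lies in $\Carb$ if and only if
\begin{equation}\label{eq:dirty}
P\ge\tfrac12(\gamma-1)\bigl(\gamma+2+\gamma^{-1}\bigr).
\end{equation}
\item Without interference, $(0,R,R)$ lies in the feedback capacity region whenever
\begin{equation}\label{eq:clean}
P\ge\tfrac12(\gamma-1)(\gamma+2).
\end{equation}
\end{enumerate}
Hence, for every $P>0$ and all sufficiently large $Q_1,Q_2$, the interference strictly reduces the largest equal private rate.
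\end{thm}

Equality in \eqref{eq:dirty} thus defines the feedback capacity of carbon copying under strong independent interference. For example, it is exactly half a bit at $P=9/4$.

\section{The coding scheme}\label{sec:scheme}
This section proves Theorem~\ref{thm:inner}. A \emph{filter} is a series $F(z)=\sum_{j\ge1}F_jz^j$ of real $t\times2$ matrices whose entries decay geometrically. We write $\|F\|^2$ for the sum of the squares of all coefficients, and likewise for other series. Let
\begin{equation*}
T(z)=I+HF(z)\,,
\end{equation*}
with rows $T_k(z)=\sum_{l\ge0}T_{k,l}z^l$. If the transmitter passes the past noise through $F$, then $T_k$ maps the noise to receiver $k$. We first show that each zero of $T_k$ in the unit interval carries a message, and then place the zeros.

\subsection{Precancellation for a given filter}\label{sec:pre}
\begin{lem}\label{lem:filter}
Let $\|F\|^2<P$. Let $\mathcal Z_1,\mathcal Z_2$ be disjoint finite subsets of $(-1,1)\setminus\{0\}$ such that $T_k$ vanishes on $\mathcal Z_k$. Then $(R_0,R_1,R_2)\in\Carb$ whenever
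\begin{equation*}
R_0+R_k\le\sum_{\zeta\in\mathcal Z_k}\log\frac1{|\zeta|}\,,\qquad k=1,2.
\end{equation*}
\end{lem}

The proof is the precancellation of \cite{MW,WVA}, with a reduction modulo one that keeps the power bounded for every $s^n$.

{\bf Before transmission}. Fix a small $\eta>0$. Split $(W_0,W_k)$ into parts $m_\zeta\in\{0,\ldots,M_\zeta-1\}$, $\zeta\in\mathcal Z_k$, where $M_\zeta=\lfloor|\zeta|^{-n}e^{-n\eta}\rfloor$. Let $\theta_\zeta\in[0,1)$ be the fractional part of
\begin{equation*}
\frac{m_\zeta}{M_\zeta}-\sum_{i=0}^{n-1}S_k(i)\zeta^i\,.
\end{equation*}

{\bf Initialization}. Let $p(z)=\sum_ip_iz^i$ be the Lagrange interpolation polynomial with $p(\zeta)=\theta_\zeta h_k/G_{kk}$ for $\zeta\in\mathcal Z_k$, $k=1,2$. Its degree and coefficients are bounded independently of $n$, $W$ and $S^n$.

{\bf Transmission}. The transmitter recovers the past noise from the feedback and sends
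\begin{equation*}
X(i)=p_i+\sum_{j=1}^iF_jZ(i-j)\,.
\end{equation*}
The expected energy is at most $n\|F\|^2+O(1)$.

{\bf Analysis}. For $\zeta\in\mathcal Z_k$, receiver $k$ computes $\sum_iY_k(i)\zeta^i$ modulo one. The result is $m_\zeta/M_\zeta$ plus the Gaussian error
\begin{equation*}
\sum_{j=0}^{n-1}\zeta^j\Bigl(\sum_{l<n-j}T_{k,l}\zeta^l\Bigr)Z(j)\,.
\end{equation*}
Because $T_k(\zeta)=0$, the coefficient of $Z(j)$ has norm at most $|\zeta|^n\sum_{l\ge n-j}|T_{k,l}|$. The error variance is therefore $O(|\zeta|^{2n})$. The message points are at least $|\zeta|^ne^{n\eta}$ apart, so rounding fails with doubly exponentially small probability, uniformly in $W$ and $S^n$. Letting $\eta\to0$ proves the lemma.

\subsection{A filter for a balanced covariance}\label{sec:bal}
Call $K$ \emph{balanced} if $C_1+C_2=C_{12}$. The next filter is the control-theoretic recursion of \cite{Elia,WVA05,AMF}.

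\begin{lem}\label{lem:bal}
Let $K\succ0$ be balanced, with $K_{12}G_{12}\ge0$. There is a filter with $\|F\|^2=\tr K$ and $T_1(e^{-C_1})=T_2(-e^{-C_2})=0$.
\end{lem}
\begin{IEEEproof}
Put $a_k=e^{C_k}>1$ and $A=\diag(a_1,-a_2)$. By \eqref{eq:cuts}, the symmetric matrices $K^{-1}+G$ and $AK^{-1}A$ have the same diagonal and the same determinant. With $\kappa=(K^{-1})_{12}$, this gives $\kappa+G_{12}=\pm a_1a_2\kappa$. Since $\kappa G_{12}\le0$, the plus sign forces $\kappa=0$. So the minus sign always holds, and $AK'A=K$.

Define $F$ as the map from $Z$ to $X$ in the recursion
\begin{align*}
X(i)&=-H^TK'u(i),\qquad u(0)=0,\\
u(i+1)&=A\bigl(u(i)+HX(i)+Z(i)\bigr).
\end{align*}
The closed-loop matrix is $AK^{-1}K'=(K')^{-1}A^{-1}K'$, which is stable. By \eqref{eq:square},
\begin{equation*}
\Exp u(i+1)^TK'u(i+1)=\Exp u(i)^TK'u(i)-\Exp|X(i)|^2+\tr K.
\end{equation*}
Letting $i\to\infty$ gives $\|F\|^2=\tr K$. The transfer matrix $U(z)$ from $Z$ to $u$ is analytic on the closed unit disc and satisfies $(I-zA)U(z)=zAT(z)$. The first row of the left side vanishes at $1/a_1$, and the second at $-1/a_2$.
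\end{IEEEproof}

\subsection{Hybrid filters for the other points of the region}
Choosing the sign of $\rho$ so that $\rho G_{12}\ge0$ can only enlarge \eqref{eq:region}. By continuity, it is enough to achieve \eqref{eq:region} when in addition $K\succ0$, $\rho\ne0$ and $\tr K<P$.

Suppose first that $C_1+C_2\le C_{12}$. Decreasing $|\rho|$ increases $C_1$ and $C_2$, and at $\rho=0$ we have $C_1+C_2\ge C_{12}$. We therefore meet a balanced covariance whose region contains the original one. Lemmas~\ref{lem:filter} and \ref{lem:bal} apply to it.

Now suppose $C_1+C_2>C_{12}$. By symmetry and time sharing it suffices to reach the corner $(C_{12}-C_2,C_2)$. Note that $C_{12}>C_2$. At this point the MAC schemes of \cite{Ozarow,WVA} add a layer coded without feedback. We instead add two zeros to $T_2$.

For $0\le d<P_2(1-\rho^2)$ put
\begin{gather*}
K_d=K-\diag(0,d),\qquad b=\sqrt{1+dG_{22}}\,,\\
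B=(I+dh_2h_2^T)^{-1/2}.
\end{gather*}
The Gram matrix of the channel $HB$ has $(1,2)$ entry $G_{12}/b^2$ and $(2,2)$ entry $G_{22}/b^2$. The cut values $C_\nu^d$ of $K_d$ on this channel satisfy
\begin{equation*}
C_2^d=C_2-\log b,\qquad C_{12}^d=C_{12}-\log b\,.
\end{equation*}
As $d$ runs through its range, $C_1^d$ starts at $C_1$ and tends to $0$, because $\rho\ne0$. Fix $d>0$ with $C_1^d=C_{12}-C_2$. Then $K_d$ is balanced for $HB$.

Multiply the filter of Lemma~\ref{lem:bal} on the left by $B$. This gives a filter $\bar F$ for $H$, with $\bar T=I+H\bar F$, such that
\begin{equation}\label{eq:innerpower}
\|\bar F\|^2+d\|h_2^T\bar F\|^2=\tr K-d\,.
\end{equation}
Also $\bar T_k(\zeta_k)=0$ for $\zeta_1=e^{C_2-C_{12}}$ and $\zeta_2=-be^{-C_2}$.

For $1<c\le b$ define
\begin{equation*}
\omega(z)=\frac{z(z-\zeta_1)}{1-\zeta_1z}\,,\qquad
\beta(z)=\frac{1-c\,\omega(z)}{1-\omega(z)/c}\,.
\end{equation*}
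The function $\beta$ is analytic on the closed unit disc, has modulus $c$ on the unit circle, and satisfies $\beta(0)=\beta(\zeta_1)=1$. Its zeros are the roots of $cz^2-(c-1)\zeta_1z-1$. They lie in $(-1,1)$ and have product $-1/c$. They differ from $\zeta_1$, and from $\zeta_2$ for all but at most one $c$. Let
\begin{equation*}
F=\bar F+\frac{h_2}{G_{22}}(\beta-1)\bar T_2\,.
\end{equation*}
Then $F$ is a filter, $T_2=\beta\bar T_2$, and $T_1(\zeta_1)=0$.

Only the component of $\bar F$ along $h_2$ has changed. Every filter satisfies $\|T_2\|^2=1+\|h_2^TF\|^2$, and Parseval's identity gives $\|T_2\|=c\|\bar T_2\|$. With \eqref{eq:innerpower},
\begin{equation*}
\|F\|^2=\|\bar F\|^2+\frac{c^2-1}{G_{22}}\bigl(1+\|h_2^T\bar F\|^2\bigr)\le\tr K\,.
\end{equation*}
Lemma~\ref{lem:filter} now gives the pair $(C_{12}-C_2,\,C_2-\log b+\log c)$. Letting $c\uparrow b$ completes the proof of Theorem~\ref{thm:inner}.

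\begin{rem}
Each of these filters carries at most four real message points. The scheme needs no binning and no common randomness.
\end{rem}

\section{Proofs}\label{sec:proof}
\subsection{Proof of Theorem~\ref{thm:outer}}\label{sec:outer}
A \emph{test channel} is a collection of random vectors $(S,X,V_1,V_2,Z)$ with the following properties. The pair $(S,X)\in\mathbb R^2\times\mathbb R^t$ has zero mean and finite fourth moments, $h(S|V_{12})>-\infty$, and $Z\sim\mathcal N(0,I_2)$ is independent of $(S,X,V_{12})$. Put $Y=HX+S+Z$ and, for $\nu\in\{1,2,12\}$,
\begin{gather*}
g_\nu=h(S_\nu|V_\nu)-h(Y_\nu|V_\nu),\\
\Sigma_\nu=\Exp\Cov(S_\nu|V_\nu),\qquad \Sigma'_\nu=\Exp\Cov(Y_\nu|V_\nu).
\end{gather*}
These entropies are finite, and $\Sigma_\nu'\succeq I$. Note that $\Sigma_1,\Sigma_2$ are scalars, while $\Sigma_{12}$ is a $2\times2$ matrix.

{\bf Step 1: single-letter form.} We use the auxiliary variables of \cite{GP80}, one for each receiver. The sum bound starts from subadditivity of entropy, as in \cite{KELW}.

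\begin{lem}\label{lem:single}
Suppose codes of rates $(R_0,R_1,R_2)$ and power at most $P$ have $P_e\to0$ under Gaussian interference. Put $r_k=R_0+R_k-\varepsilon_k$ and $r_{12}=r_1+r_2$. For every $\eta>0$ there is a test channel with $\Exp|X|^2\le P$ and $g_\nu\ge r_\nu-\eta$ for all $\nu$.
\end{lem}
\begin{IEEEproof}
Modify each code so that, once an input would exceed $n$ in norm, it sends zeros from then on. The power does not increase, and $P_e$ grows by at most $P/n$. So we may assume that the inputs of each code are bounded.

The time average of $\Exp Y_k(i)^2$ is at most $Q_ke^{2\varepsilon_k}$. Hence $h(Y_k^n)\le h(S_k^n)+n\varepsilon_k$. Fano's inequality gives $n(R_0+R_k)\le I(W;Y_k^n)+o(n)$, and therefore
\begin{equation}\label{eq:fano}
nr_\nu\le h(S_\nu^n|W)-h(Y_\nu^n|W)+o(n)
\end{equation}
for $\nu=1,2$. Add these two inequalities. Since $S_1^n,S_2^n,W$ are independent and $h(Y_1^n|W)+h(Y_2^n|W)\ge h(Y^n|W)$, we obtain \eqref{eq:fano} for $\nu=12$ as well.

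Let $V_k(i)=(W,Y_k^{<i},S_k^{>i})$. Replacing $S_\nu$ by $Y_\nu$ one letter at a time,
\begin{align*}
&h(S_\nu^n|W)-h(Y_\nu^n|W)\\
&\quad=\sum_i\bigl[h(Y_\nu^{<i},S_\nu^{\ge i}|W)-h(Y_\nu^{<i+1},S_\nu^{>i}|W)\bigr]\\
&\quad=\sum_i\bigl[h(S_\nu(i)|V_\nu(i))-h(Y_\nu(i)|V_\nu(i))\bigr].
\end{align*}
All terms are finite: the joint entropies are bounded above through second moments, and below by the entropies of the interference and noise samples involved. The noise $Z(i)$ is independent of $(S(i),X(i),V_{12}(i))$.

Draw $i$ uniformly and include it in both $V_1$ and $V_2$. Finally subtract the mean of $X$, which leaves each $g_\nu$ unchanged.
\end{IEEEproof}

{\bf Step 2: from entropies to covariances.} The Gaussian maximum-entropy bound points the wrong way for $h(Y_\nu|V_\nu)$. We therefore modify the test channel, keeping every $g_\nu$ fixed, until that bound is nearly tight. The modification rotates two independent copies, as in the method of Geng and Nair \cite{GN}, which was applied to the feedback MAC in \cite{SGK}. It then splits the pair by the chain rule, as in channel polarization \cite{Arikan}. The last part is a quantitative regression characterization of the normal law, of the type studied in \cite{KLR}.

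\begin{lem}\label{lem:gauss}
Given a test channel and $\eta>0$, there is another with the same $\Exp|X|^2$ and the same $g_1,g_2,g_{12}$, for which
\begin{equation*}
g_\nu\le\frac12\log\frac{\det\Sigma_\nu}{\det\Sigma'_\nu}+\eta\,,\qquad\nu=1,2,12.
\end{equation*}
\end{lem}
\begin{IEEEproof}
Let $L$ be three times the largest fourth moment of a coordinate of $(S,X)$. Let $\mathcal K$ be the class of test channels that have the given covariance of $(S,X)$, the given values $g_\nu$, and coordinate fourth moments at most $L$. Put
\begin{equation*}
\xi_\nu=Y_\nu-\Exp[Y_\nu|V_\nu],\qquad \Psi=\sum_\nu\tr\Sigma'_\nu\,.
\end{equation*}
The moments $\Exp|\xi_\nu|^4$ are bounded on $\mathcal K$. All constants implied by $O(\cdot)$ below are uniform on $\mathcal K$.

\emph{An operation on $\mathcal K$.} Take independent copies, marked $a$ and $b$, of a member of $\mathcal K$. For an integer $m\ge2$ let $s=1/m$ and $c=\sqrt{1-s^2}$. Put
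\begin{equation*}
S^+=sS^a+cS^b,\qquad S^-=cS^a-sS^b,
\end{equation*}
and rotate $X,Z,Y,\xi_\nu$ in the same way. With $\bar V_\nu=(V_\nu^a,V_\nu^b)$, define
\begin{equation*}
V_k^+=(\bar V_k,S_k^-),\qquad V_k^-=(\bar V_k,Y_k^+).
\end{equation*}
The noises $Z^+,Z^-$ are independent of each other and of $(S^\pm,X^\pm,\bar V_{12})$. Thus each sign gives a test channel; the required finiteness of entropies follows from the chain rule and $h(S^+,S^-|\bar V_{12})=2h(S|V_{12})$. Moreover,
\begin{align*}
g_\nu^+&=h(S_\nu^+,S_\nu^-|\bar V_\nu)-h(Y_\nu^+,S_\nu^-|\bar V_\nu),\\
g_\nu^-&=h(Y_\nu^+,S_\nu^-|\bar V_\nu)-h(Y_\nu^+,Y_\nu^-|\bar V_\nu).
\end{align*}
Rotations preserve entropy, so $g_\nu^++g_\nu^-=2g_\nu$.

Choose the sign by a fair coin, and include the coin in both $V_1$ and $V_2$. The resulting test channel has the original $g_\nu$ and the original covariance of $(S,X)$. Its coordinate fourth moments are at most $(c^4+s^4)L+6c^2s^2L/3=L$. It therefore lies in $\mathcal K$.

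We have $\xi_\nu^\pm=Y_\nu^\pm-\Exp[Y_\nu^\pm|\bar V_\nu]$, and both have covariance $\Sigma'_\nu$. Further conditioning cannot increase a mean squared error. Hence the operation lowers $\Psi$ by at least $\frac12\sum_\nu\delta_\nu^2$, where
\begin{equation*}
\delta_\nu^2=\Exp\bigl|\Exp[\xi_\nu^-\,|\,\bar V_\nu,Y_\nu^+]\bigr|^2.
\end{equation*}
For each $m$ pick a member of $\mathcal K$ with $\Psi\le\inf_{\mathcal K}\Psi+m^{-4}/2$. For this member, $\delta_\nu\le m^{-2}$ for all three $\nu$.

\emph{The errors are nearly Gaussian.} Fix $\nu$ and drop it from the notation. Let $\mathrm j=\sqrt{-1}$, and let
\begin{equation*}
f(w)=\Exp\bigl[e^{\mathrm jw^T\xi^b}\,\big|\,V^b\bigr]
\end{equation*}
be the conditional characteristic function. Taylor's formula gives $\Exp[\xi e^{\mathrm jv^T\xi}]=\mathrm j\Sigma'v+O(|v|^2)$ and $\Exp e^{\mathrm jv^T\xi}=1+O(|v|^2)$. Apply these to $\xi^a$ with $v=sw/c$. By independence of the copies,
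\begin{multline*}
\Exp\bigl[\xi^-e^{\mathrm jw^T\xi^+/c}\,\big|\,V^b\bigr]
=\mathrm js\bigl(\Sigma'wf(w)+\nabla f(w)\bigr)\\
+O(s^2|w|^2)\bigl(1+|\nabla f(w)|\bigr).
\end{multline*}
Since $\xi^+$ is a function of $(\bar V,Y^+)$, the left side has expected norm at most $\delta\le s^2$. Also $\Exp|\nabla f(w)|\le\Exp|\xi|=O(1)$. Therefore
\begin{equation*}
\Exp\bigl|\nabla f(w)+\Sigma'wf(w)\bigr|=O\bigl((1+|w|^2)/m\bigr).
\end{equation*}
Integrating the derivative of $r\mapsto f(rw)e^{(r^2-1)w^T\Sigma'w/2}$ over $[0,1]$ yields
\begin{equation}\label{eq:cf}
\Exp\bigl|f(w)-e^{-w^T\Sigma'w/2}\bigr|=O\bigl((|w|+|w|^3)/m\bigr).
\end{equation}

Let $q(\cdot|V)$ be the conditional density of $\xi$, let $\phi$ be the $\mathcal N(0,\Sigma')$ density, and put $\Delta=\sup_y|q(y|V)-\phi(y)|$. Because $\xi$ contains the independent summand $Z$, we have $q\le1$, and both functions in \eqref{eq:cf} have modulus at most $e^{-|w|^2/2}$. Fourier inversion and dominated convergence give $\Exp\Delta\to0$ as $m\to\infty$.

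Now write
\begin{equation}\label{eq:gap}
\tfrac12\log\det(2\pi e\Sigma')-h(Y|V)=\Exp\log\frac{q(\xi|V)}{\phi(\xi)}\,.
\end{equation}
On $\{|\xi|\le r\}$ the density $\phi$ is at least some $c_r>0$ independent of $m$, so this event contributes at most $\Exp\Delta/c_r$. On $\{|\xi|>r\}$ the logarithm is at most $O(1)+|\xi|^2/2$, so this event contributes at most $O(r^{-2})$. Letting $m\to\infty$ and then $r\to\infty$ shows that \eqref{eq:gap} is at most $\eta$ for all large $m$.

Together with $h(S|V)\le\frac12\log\det(2\pi e\Sigma)$, this proves the lemma.
\end{IEEEproof}

{\bf Step 3: construction of the dual covariance.} We use the Cauchy-Schwarz inequality in the form
\begin{equation}\label{eq:cs}
\frac{u^2}{\gamma}\le(u+v)^2+\frac{v^2}{\gamma-1}\,,\qquad\gamma>1.
\end{equation}

\begin{lem}\label{lem:dual}
Consider a test channel with $\Exp|X|^2\le P$. Let $r_1,r_2>0$ and $\gamma_k=e^{2r_k}$.
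\begin{enumerate}
\item If $\Sigma_k\ge\gamma_k\Sigma'_k$, then $r_k\le\frac12\log(1+G_{kk}P)$.
\item If $\Sigma_k\ge\gamma_k\Sigma'_k$ for both $k$, and $\det\Sigma_{12}\ge\gamma_1\gamma_2\det\Sigma'_{12}$, then $(r_1,r_2)\in\RR$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
For part 1, apply \eqref{eq:cs} to $u=S_k-\Exp[S_k|V_k]$ and $v=h_k^T(X-\Exp[X|V_k])$. Taking expectations gives
\begin{equation*}
\Sigma_k'\le\frac{\Sigma_k}{\gamma_k}\le\Sigma_k'-1+\frac{G_{kk}P}{\gamma_k-1}\,,
\end{equation*}
which is the claim. For part 2, abbreviate $\Lambda=\Sigma_{12}$, $\Lambda'=\Sigma'_{12}$ and $r_{12}=r_1+r_2$.

\emph{Choice of $K$.} For a probability vector $\lambda=(\lambda_1,\lambda_2,\lambda_{12})$ and $\tau>0$, let
\begin{gather*}
D=\diag(D_1,D_2),\qquad D_k=\lambda_k(\gamma_k-1)/G_{kk},\\
J=\tau(\Lambda')^{-1},\qquad K=D+J\,.
\end{gather*}
Define the slacks $\varphi_\nu=C_\nu(K)-r_\nu$. Each is continuous in $(\lambda,\tau)$, and strictly increasing and unbounded in $\tau$. Some $k$ has $\lambda_k\le1/2$, and for that $k$ we have $\varphi_k<0$ when $\tau$ is small. So there is a unique $\tau(\lambda)>0$ with $\min_\nu\varphi_\nu=0$. By strict monotonicity it is continuous in $\lambda$.

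Write $\varphi(\lambda)$ for the slack vector at $\tau(\lambda)$, and $\Pi$ for Euclidean projection onto the simplex. By Brouwer's theorem, $\lambda\mapsto\Pi(\lambda-\varphi(\lambda))$ has a fixed point. At that point $\varphi^T(\mu-\lambda)\ge0$ for every $\mu$ in the simplex, so $\varphi^T\lambda\le\min_\nu\varphi_\nu=0$. We have found $K\succ0$ with
\begin{equation}\label{eq:slack}
C_\nu(K)\ge r_\nu,\quad\text{with equality whenever }\lambda_\nu>0.
\end{equation}
It remains to prove that $\tr K\le P$.

\emph{A matching decomposition of $K'$.} Put
\begin{equation*}
\tilde D=\diag(D_1/\gamma_1,D_2/\gamma_2),\qquad\tilde J=K'-\tilde D\,.
\end{equation*}
If $\lambda_k>0$, then \eqref{eq:cuts} and \eqref{eq:slack} give $(K^{-1})_{kk}=G_{kk}/(\gamma_k-1)$, and the $k$th diagonal entry of $(K')^{-1}$ is $\gamma_k$ times as large. Hence
\begin{equation*}
\tr(DK^{-1})=\tr\bigl(\tilde D(K')^{-1}\bigr)=\lambda_1+\lambda_2\le1\,.
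\end{equation*}
The eigenvalues of $\tilde D(K')^{-1}$ are nonnegative and so at most one. Thus $\tilde J\succeq0$.

For an invertible $2\times2$ matrix $K$ and a diagonal $D$,
\begin{equation*}
\det(K-D)=\bigl(1-\tr(DK^{-1})\bigr)\det K+\det D\,.
\end{equation*}
Applying this to both decompositions,
\begin{align*}
\det J&=\lambda_{12}\det K+D_1D_2,\\
\det\tilde J&=\lambda_{12}\det K'+D_1D_2/(\gamma_1\gamma_2).
\end{align*}
If $\lambda_{12}>0$, then $\det K'=\det K/(\gamma_1\gamma_2)$ by \eqref{eq:cuts} and \eqref{eq:slack}. So in every case $\det\tilde J=\det J/(\gamma_1\gamma_2)$. The arithmetic-geometric mean inequality and the hypothesis on determinants now give
\begin{equation}\label{eq:amgm}
\tr(\tilde J\Lambda)\ge2\sqrt{\det\tilde J\det\Lambda}\ge2\tau=\tr(J\Lambda')\,.
\end{equation}

\emph{The power.} Write $X=\hat X+\tilde X$, where $\hat X=\Exp[X|V_{12}]$. Apply \eqref{eq:square} with $u=S-\Exp[S|V_{12}]$ and $x=\tilde X$. Since $u+Hx$ has covariance $\Lambda'-I$,
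\begin{equation}\label{eq:p1}
\Exp|\tilde X|^2\ge\tr K+\tr(K'\Lambda)-\tr(K\Lambda')\,.
\end{equation}
Next put
\begin{equation*}
u_k=\Exp[S_k|V_{12}]-\Exp[S_k|V_k],\quad v_k=h_k^T\bigl(\hat X-\Exp[\hat X|V_k]\bigr).
\end{equation*}
Orthogonality of conditional expectations gives
\begin{gather*}
\Exp u_k^2=\Sigma_k-\Lambda_{kk},\qquad\Exp(u_k+v_k)^2=\Sigma_k'-\Lambda'_{kk},\\
\Exp v_k^2\le G_{kk}\Exp|\hat X|^2.
\end{gather*}
Apply \eqref{eq:cs} to $(u_k,v_k)$, multiply by $D_k$, and sum over $k$. Since $\lambda_1+\lambda_2\le1$,
\begin{multline}\label{eq:p2}
\Exp|\hat X|^2\ge\sum_kD_k\Bigl(\frac{\Sigma_k}{\gamma_k}-\Sigma_k'\Bigr)\\
-\tr(\tilde D\Lambda)+\tr(D\Lambda')\,.
\end{multline}
The sum over $k$ is nonnegative by hypothesis. Adding \eqref{eq:p1} and \eqref{eq:p2}, and using \eqref{eq:amgm},
\begin{equation*}
P\ge\Exp|X|^2\ge\tr K+\tr(\tilde J\Lambda)-\tr(J\Lambda')\ge\tr K\,.
\end{equation*}
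With \eqref{eq:slack}, this shows that $(r_1,r_2)\in\RR$.
\end{IEEEproof}

{\bf Conclusion of the proof.} Since $\RR$ is closed, it suffices to treat a triple attained by a sequence of codes. Define $r_\nu$ as in Lemma~\ref{lem:single}. By Lemmas~\ref{lem:single} and \ref{lem:gauss}, for every $\eta>0$ there is a test channel with $\Exp|X|^2\le P$ and
\begin{equation*}
\det\Sigma_\nu\ge e^{2(r_\nu-\eta)}\det\Sigma'_\nu\,,\qquad\nu=1,2,12.
\end{equation*}
If $r_1,r_2>0$, part 2 of Lemma~\ref{lem:dual} gives $(r_1-\eta,r_2-\eta)\in\RR$ for all small $\eta$, so $(r_1,r_2)\in\RR$. If only $r_k$ is positive, part 1 gives $r_k\le\frac12\log(1+G_{kk}P)$. Then $(r_1^+,r_2^+)$ satisfies \eqref{eq:region} with $P_k=P$ and $\rho=0$. If neither is positive, there is nothing to prove.

\subsection{Proof of Theorem~\ref{thm:cap}}
By Theorem~\ref{thm:inner}, the stated set is contained in $\Carb$, and hence in every $\mathcal C(Q_1,Q_2)$. Conversely, take a triple that lies in every $\mathcal C(Q_1,Q_2)$, and let $Q_1,Q_2\to\infty$ in Theorem~\ref{thm:outer}. Since $\RR$ is closed, $(R_0+R_1,R_0+R_2)\in\RR$.

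\subsection{Proof of Theorem~\ref{thm:sym}}
{\bf With interference.} By Theorem~\ref{thm:cap}, we need the least $\tr K$ for which $(R,R)$ satisfies \eqref{eq:region}. Such a $K$ is positive definite. The cut values are concave in $K$, so by symmetry we may take $P_1=P_2$. In terms of $K_\pm=P_1(1\pm\rho)$, we minimize $K_++K_-$ subject to
\begin{equation*}
K_+\ge\frac{\gamma^2-1}{2}\,,\qquad\frac1{K_+}+\frac1{K_-}\le\frac2{\gamma-1}\,.
\end{equation*}
Along the boundary of the second constraint, $K_++K_-$ increases with $K_+$ once $K_+\ge\gamma-1$. The optimum is therefore $K_+=(\gamma^2-1)/2$ and $K_-=K_+/\gamma$. This gives \eqref{eq:dirty}.

{\bf Without interference.} We use an SK stream aimed at $Y_1+Y_2$, followed by a single word useful to both receivers. This two-phase pattern is familiar from broadcasting with delayed channel knowledge \cite{MAT}.

Let $\zeta=e^{-R}$ and
\begin{equation*}
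\beta(z)=\frac{1-z/\zeta}{1-\zeta z}\,,\qquad F=\tfrac12(\beta-1)\begin{bmatrix}1&1\end{bmatrix}.
\end{equation*}
Then $\|F\|^2=(\gamma-1)/2$, and $T_1+T_2=\beta\,[1\ \ 1]$ vanishes at $\zeta$. Take $M=4\lfloor e^{n(R-\eta)}\rfloor$, and let the messages $m_1,m_2$ be multiples of $4$ in $\{0,\ldots,M-1\}$.

Transmit as in Section~\ref{sec:pre}, with the constant polynomial $p=(m_1+m_2)/(2M)$. Receiver $k$ forms $\kappa_k=M\sum_iY_k(i)\zeta^i$. The error estimate of that section shows that, with probability tending to one,
\begin{equation*}
|\kappa_1+\kappa_2-m_1-m_2|<1\,.
\end{equation*}
The transmitter knows $\kappa_1$ by feedback, and forms the word $\ell=(m_1-\lfloor\kappa_1\rfloor)\bmod M$. Given $\ell$, receiver 1 recovers $m_1$. Receiver 2 recovers $m_2$, because $\kappa_2-\ell$ is at distance less than $2$ from $m_2$ modulo $M$.

Repeat this over many blocks, and send each word $\ell$ in the following block by adding a codeword of power $(\gamma^2-1)/2$. Each receiver decodes and subtracts this codeword before it forms $\kappa_k$. The rest of its signal is independent of the codebook, and has empirical power converging in probability to $(\gamma+1)/2$. Draw the codewords uniformly on a sphere and use nearest-neighbor decoding. The error probability then depends on the noise only through its norm, and it vanishes at all rates below the Gaussian-noise capacity \cite{Lapidoth}. Here that capacity is $\frac12\log\gamma=R$.

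The total power is $(\gamma-1)/2+(\gamma^2-1)/2$, which is the right side of \eqref{eq:clean}. Let $n\to\infty$, then let the number of blocks grow, and then let $\eta\to0$. This proves part 2.

{\bf Comparison.} The right sides of \eqref{eq:dirty} and \eqref{eq:clean} are continuous and increasing in $R$, and the first is strictly larger for $R>0$. So at every $P>0$ the clean channel supports a larger equal rate than $\Carb$ does. By Theorem~\ref{thm:outer}, the strict inequality persists for $\mathcal C(Q_1,Q_2)$ once $\max(\varepsilon_1,\varepsilon_2)$ is smaller than the difference.

\section{Conclusions}\label{sec:conclude}
We have found the feedback capacity region of the Gaussian broadcast channel with two single-antenna receivers and independent noises, when the transmitter must cope with arbitrary known interference. For private messages it equals the region of the dual MAC, and linear feedback with precancellation achieves it. The linear-feedback region of \cite{ASW} thus has a meaning that involves no restriction on the code: it consists exactly of the rates that survive every known interference.

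The exact region at finite interference variances is not determined here. Correlated noises and more than two receivers are also left open. The proof of Lemma~\ref{lem:gauss} does not depend on the number of receivers, but the determinant identity in Lemma~\ref{lem:dual} does.

\end{document}
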